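\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{n-Channel Lattice Vector Quantization with\\ Central Decoding from Any Two Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$-description lattice vector quantizers in which any two descriptions identify the central lattice point, while a single description is reconstructed to its sublattice point. We assume high resolution and large sublattice indices with fixed ratios. For $K\leq L+3$, where $L$ is the dimension, we find the exact region of side distortions for arbitrary side rates $R_i$. In this range, all pairs of descriptions can meet the two-description sphere bound at once if and only if $(\sum_i 4^{R_i})^2\geq (K-1)\sum_i 16^{R_i}$. At equal rates, the largest $K$ for which all pairs can meet the bound lies between $L+3$ and $L+5+4/L$. It equals $L+4$ for $L=1$ and for all sufficiently large $L$. The proofs rest on a characterization of the bounded limiting error distributions of labelings that can be inverted from any $k$ descriptions, $2\leq k<K$.
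\end{abstract}

\section{Introduction}
Multiple-description coding represents a source by several packets, so that any of them that arrive give a useful reconstruction. In the lattice approach, the source is quantized to a central lattice and each central point is labeled by a tuple of nearby sublattice points. Two descriptions were treated in~\cite{vss,dsv}. \O stergaard, Heusdens and Jensen~\cite{source} considered $K$ descriptions with unequal rates and packet-loss probabilities. Their analysis models the difference of any two sublattice points as uniform over an $L$-dimensional ball, and they find that the bits can be distributed freely within certain limits. The $K$-description labeling problem was studied further in~\cite{ojh,hw,ohj10,zokk}, and other reconstruction rules in~\cite{gd}. These designs guarantee recovery of the central point only when all $K$ descriptions arrive.

Recovery from fewer descriptions has been obtained by adding a second mechanism. One may protect the layers of a refinable code by erasure codes (see~\cite{tmd}), or use random binning over long blocks~\cite{ppr,tc,ohj06}. Scalar index assignments with small worst-case error under channel failures were studied in~\cite{bwr}.

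In this paper we ask whether the labeling function can do this by itself, and at what cost. Can the $K$-tuples be chosen so that \emph{every two} components determine the central point and are, on average, as close together as in an optimal two-description quantizer? This is exactly the case in which the uniform-ball model of~\cite{source} holds with the smallest balls that such recovery allows.

All our theorems concern large sublattice indices with fixed ratios. We reduce the labeling problem to a problem about $K$ random points in $\mathbb{R}^L$ (Theorem~\ref{theo:label}) and find the whole distortion region for $K\leq L+3$ (Theorem~\ref{theo:region}). In that range the answer is yes precisely when the rates satisfy a quadratic inequality (Theorem~\ref{theo:rates}). At equal rates the largest possible number of descriptions is $L+4$ when $L=1$ or $L$ is large (Theorem~\ref{theo:number}). The scalar value five mirrors the known fact that perfect difference families have block size at most five~\cite{bkt,lfwz}, so Theorem~\ref{theo:number} may be read as a continuous version of that fact in higher dimensions.

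\section{Preliminaries}
Let $X\in\mathbb{R}^L$ be a zero-mean source with differential entropy $h(X)$ per component. We write $|x|$ for the Euclidean norm, $\langle x,y\rangle=x^Ty/L$ and $\|x\|^2=|x|^2/L$. For matrices, $\|\cdot\|$ is the operator norm. The all-one vector is $\one$.

Let $K\geq3$. As in~\cite{source}, the central lattice $\Lambda_c$ has cell volume $\nu$, the sublattices $\Lambda_0,\dots,\Lambda_{K-1}$ have indices $N_i$, and the product lattice $\Lambda_\pi\subseteq\bigcap_i\Lambda_i$ has index $N_\pi=\prod_iN_i$. All are geometrically similar to $\Lambda_c$.

\subsection{Index assignments}
A labeling function $\alpha$ has components $\alpha_i:\Lambda_c\to\Lambda_i$ with $\alpha_i(\lambda_c+\lambda_\pi)=\alpha_i(\lambda_c)+\lambda_\pi$ for $\lambda_\pi\in\Lambda_\pi$. For $2\leq k\leq K-1$, we call $\alpha$ \emph{$k$-invertible} if $(\alpha_i)_{i\in l}$ is injective for every $k$-subset $l$ of $\{0,\dots,K-1\}$.

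We fix $L,K,k$ and $\Lambda_c$, and take any sequence of sublattices with $N_i/N\to n_i\in(0,\infty)$ as $N\to\infty$. Integer multiples of $\Lambda_c$ give such a sequence for any $n_i$. Put
\begin{equation*}
\rho=\nu^{1/L}N^{k/(L(k-1))}.
\end{equation*}
We use only two properties of the lattices. The cells of $\Lambda_i$ have diameter $O(N^{1/L})=o(\rho)$, and the minimum distance of $\Lambda_\pi$ has order $N^{K/L}\gg\rho$.

\subsection{Rate and distortion performance}
We adopt the high-resolution expressions of~\cite{source},
\begin{equation}\label{eq:hr}
d_c\approx G(\Lambda_c)\nu^{2/L},\quad R_i= h(X)-\tfrac1L\log_2(N_i\nu),
\end{equation}
where $G$ is the normalized second moment. We take the second expression as the definition of the rate. At high resolution the entropy of a description does not exceed it, but may be smaller if the sublattice points are used unevenly. Our lower bounds thus refer to given indices $N_i$. The theorems are exact statements about labelings, and the sign $\approx$ appears only when we translate them into distortions.

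Let $G(S_L)$ be the normalized second moment of a ball. Moving mass towards the origin shows that if $Z\in\mathbb{R}^L$ has density at most $1/v$, then
\begin{equation}\label{eq:ball}
E\|Z\|^2\geq G(S_L)v^{2/L},
\end{equation}
with equality only if $Z$ is uniform on the centered ball of volume $v$.

\section{Construction of labeling function}

\subsection{Expected distortion}
A receiver with at least $k$ descriptions outputs $\lambda_c$. With fewer it outputs their average, and with none it outputs zero. For $\lambda_c$ uniform on $\Lambda_c/\Lambda_\pi$, define the \emph{error tuple} $U$ and the \emph{error matrix} $\Gamma$ by
\begin{equation*}
U_i=(\alpha_i(\lambda_c)-\lambda_c)/\rho,\qquad \Gamma_{ij}=E\langle U_i,U_j\rangle .
\end{equation*}
A set $l$ of $\kappa$ descriptions, $1\leq\kappa<k$, then gives the distortion
\begin{equation*}
d_l\approx d_c+\frac{\rho^2}{\kappa^2}\sum_{i,j\in l}\Gamma_{ij}.
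\end{equation*}
Hence $\Gamma$ determines the expected distortion for all packet-loss probabilities. We call a matrix \emph{achievable} if it is the limit, as $N\to\infty$, of error matrices of $k$-invertible labelings.

\subsection{Choosing the $K$-tuples}
For a $k$-subset $l$ with least element $i$, let $\Delta_lU=(U_j-U_i)_{j\in l\setminus\{i\}}$ and $n(l)=\prod_{j\in l}n_j$. We call a random tuple $U\in(\mathbb{R}^L)^K$ \emph{feasible} if, for every $k$-subset $l$, the vector $\Delta_lU$ has a density bounded by $1/n(l)$.

We need Kahn's form of the Frankl--R\"odl--Pippenger theorem~\cite{kahn}. For every $r$ and $\epsilon>0$ there is a $\delta>0$ with the following property. Suppose the edges of an $r$-uniform hypergraph have nonnegative weights of total $t$, with weight at most $1$ through each vertex and at most $\delta$ through each pair of vertices. Then there are at least $(1-\epsilon)t$ disjoint edges.

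\begin{theorem}\label{theo:label}
Let $2\leq k<K$ and $N\to\infty$. Every weak limit point of error tuples of $k$-invertible labelings is feasible. Conversely, every bounded feasible tuple is the weak limit of uniformly bounded error tuples of $k$-invertible labelings, so its matrix $(E\langle U_i,U_j\rangle)$ is achievable.
\end{theorem}

\begin{IEEEproof}
Scale so that $\nu=1$. Cosets of tuples are taken under simultaneous translation by $\Lambda_\pi$. A labeling is $k$-invertible exactly when, for each $l$, distinct cosets of central points receive distinct cosets of $l$-tuples $(\lambda_i)_{i\in l}$.

Let $A\subset\mathbb{R}^{L(k-1)}$ be an open box. The number of cosets of $l$-tuples with $\Delta_l\lambda\in\rho A$ is asymptotic to
\begin{equation*}
\frac{N_\pi\,\rho^{L(k-1)}\mathrm{vol}(A)}{\prod_{i\in l}N_i}\sim N_\pi\frac{\mathrm{vol}(A)}{n(l)}.
\end{equation*}
A weak limit of $\Delta_lU$ therefore gives each open box mass at most $\mathrm{vol}(A)/n(l)$. This proves the first claim.

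For the converse, adding small independent smooth noise preserves feasibility. We may thus assume that $U$ has a continuous density $f$ supported in $\{\max_i|u_i|\leq C\}$. The constant $C$ is taken large and does not depend on the noise.

\emph{1) A hypergraph.} The vertices are the cosets of central points and, for each $k$-subset $l$, the cosets of $l$-tuples. Consider a coset of $(\lambda_c,\lambda_0,\dots,\lambda_{K-1})$ with $f(u)>0$, where $u_i=(\lambda_i-\lambda_c)/\rho$. It defines an edge consisting of $\lambda_c$ and the $\binom Kk$ subtuples, to which we give the weight
\begin{equation*}
f(u)\prod_{i=0}^{K-1}\frac{N_i}{\rho^L}.
\end{equation*}
The weight through a central vertex is a Riemann sum for $\int f$, and so is $1+o(1)$. For the weight through an $l$-tuple, sum first over $\lambda_j$, $j\notin l$, and then over $\lambda_c$. The result is
\begin{equation*}
\rho^L\prod_{i\in l}\frac{N_i}{\rho^L}\,\bigl(f_l(\Delta_l\lambda/\rho)+o(1)\bigr)\leq1+o(1),
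\end{equation*}
where $f_l$ is the continuous density of $\Delta_lU$. The errors are uniform because $f$ is uniformly continuous with compact support.

Now take two vertices and fix a representative of the first. At most one representative of the second lies within distance $2C\rho$ of it. A central vertex and an $l$-tuple therefore share weight $O((N/\rho^L)^k)$. Two tuple vertices of a common edge fix at least $k+1$ sublattice points, so they share weight $O(\rho^L(N/\rho^L)^{k+1})=O(N/\rho^L)$. Both bounds tend to zero.

\emph{2) Labeling almost all points.} Cover the support of $f$ by finitely many small disjoint cubes $Q$, and discard those of probability zero. The edges with $u\in Q$ have total weight $t_Q=(P(U\in Q)+o(1))N_\pi$. Add $\lceil t_Q\rceil$ new vertices for $Q$. Replace each of these edges by $\lceil t_Q\rceil$ edges, one through each new vertex, sharing its weight equally. A new vertex carries weight at most $1$, and a pair containing it carries weight $O(1/t_Q)$.

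After dividing all weights by $1+o(1)$, Kahn's theorem gives $(1-o(1))N_\pi$ disjoint edges. At most $\lceil t_Q\rceil$ of them belong to $Q$. Since $\sum_Qt_Q\sim N_\pi$, each $Q$ receives $(P(U\in Q)+o(1))N_\pi$ of them. These edges label all but $o(N_\pi)$ central cosets without repeating an $l$-tuple.

\emph{3) Labeling the remaining points.} Treat the remaining cosets one at a time. Given a representative $\lambda_c$, choose the $\lambda_i\in\Lambda_i$ independently and uniformly within distance $C\rho$ of it. Let $v$ be the volume of a ball of radius $C$. An $l$-tuple can be shared only with a central point within distance $2C\rho$, and there are $(1+o(1))2^Lv\rho^L$ such points. The probability of a conflict is thus at most
\begin{equation*}
(1+o(1))2^Lv\rho^L\sum_l\prod_{i\in l}\frac{N_i}{v\rho^L}\to 2^Lv^{1-k}\sum_ln(l).
\end{equation*}
This is less than one for large $C$, so a valid choice always exists.

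All errors satisfy $|U_i|\leq C$. Letting the cubes and the smoothing noise shrink slowly as $N\to\infty$ completes the proof.
\end{IEEEproof}

\section{High-resolution analysis}
An achievable $\Gamma$ is positive semidefinite, so $\Gamma_{ij}=x_i^Tx_j$ for some points $x_0,\dots,x_{K-1}$ of a Euclidean space. The distortion of description $i$ alone is $d_i\approx d_c+\rho^2|x_i|^2$. For $k=2$ the labeling problem becomes a packing problem for these $K$ points.

\begin{theorem}\label{theo:region}
Let $k=2$. If $\Gamma=(x_i^Tx_j)$ is achievable, then
\begin{equation}\label{eq:pack}
|x_i-x_j|^2\geq G(S_L)(n_in_j)^{2/L}\quad\text{for all } i\neq j.
\end{equation}
The converse holds whenever the $x_i$ have affine dimension at most $L+2$. In particular, (\ref{eq:pack}) characterizes the achievable matrices for $K\leq L+3$.
\end{theorem}

\begin{IEEEproof}
Bounded second moments give a weakly convergent subsequence of error tuples. Its limit is feasible, so Fatou's lemma and~(\ref{eq:ball}) give~(\ref{eq:pack}).

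Conversely, write $x_i=y_i+z$ with $y_i\in\mathbb{R}^{L+2}$ and $z$ orthogonal to $\mathbb{R}^{L+2}$. Let $O$ consist of the first $L$ rows of a uniformly random orthogonal matrix of order $L+2$. Let $\zeta$ be an independent uniform unit vector in $\mathbb{R}^L$, and put
\begin{equation*}
U_i=\sqrt{L+2}\,Oy_i+\sqrt L\,|z|\,\zeta .
\end{equation*}
Then $E\langle U_i,U_j\rangle=\Gamma_{ij}$. The first $L$ coordinates of a uniform unit vector in $\mathbb{R}^{L+2}$ are uniform in the unit ball, since their squared length has the law $\mathrm{Beta}(L/2,1)$. (For $L=1$ this is Archimedes' theorem.) Hence $U_i-U_j$ is uniform on a centered ball, with $E\|U_i-U_j\|^2=|x_i-x_j|^2$. By~(\ref{eq:pack}) this ball has volume at least $n_in_j$. So $U$ is feasible and Theorem~\ref{theo:label} applies.
\end{IEEEproof}

For general $k$, distances are replaced by volumes of faces, and the resulting description becomes exact as $L\to\infty$. Let $\Gamma_{[l]}$ be the Gram matrix of the $k-1$ vectors $\Delta_lx$.

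\begin{proposition}\label{prop:k}
Every achievable $\Gamma$ satisfies
\begin{equation}\label{eq:det}
\det\Gamma_{[l]}\geq(2\pi e)^{1-k}\,n(l)^{2/L}\quad\text{for all $k$-subsets } l.
\end{equation}
If $\epsilon>0$, $L\geq L_0(K,\epsilon)$, and $\Gamma\succeq0$ satisfies~(\ref{eq:det}), then $(1+\epsilon)\Gamma$ is achievable.
\end{proposition}

\begin{IEEEproof}
A weak limit point $U$ has second-moment matrix at most $\Gamma$ in the semidefinite order, by Fatou's lemma. The differential entropy of $\Delta_lU$ is at least $\log n(l)$ by feasibility. By the Gaussian bound it is at most $\frac L2\log((2\pi e)^{k-1}\det\Gamma_{[l]})$. This gives~(\ref{eq:det}).

Conversely, let $Z$ be a $K\times L$ standard Gaussian matrix conditioned on $\|ZZ^T/L-I\|\leq\eta$. This event has probability at least $1/2$ for large $L$. Let the $U_i$ be the rows of $a\Gamma^{1/2}Z$, where $a\geq e^\eta$. Then $\Delta_lU=a\Gamma_{[l]}^{1/2}O_lZ$, where $O_l$ has $k-1$ orthonormal rows. The squared entries of $O_lZ$ sum to at least $(1-\eta)L(k-1)$. By~(\ref{eq:det}), the density of $\Delta_lU$ is therefore at most $2e^{-\eta L(k-1)/2}/n(l)$, so $U$ is feasible for large $L$. By orthogonal invariance its matrix is $ca^2\Gamma$ with $|c-1|\leq\eta$. For small $\eta$ we can choose $a$ with $ca^2=1+\epsilon$.
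\end{IEEEproof}

\section{Optimal quantizers}
From now on $k=2$. We call $(n_i)$ \emph{perfect} if some achievable $\Gamma$ has equality in~(\ref{eq:pack}) for all pairs. The corresponding $K$-tuples asymptotically minimize every nonnegatively weighted sum of pairwise squared distances among $2$-invertible labelings. Put $b_i=n_i^{-2/L}$. By~(\ref{eq:hr}), the $b_i$ are proportional to $4^{R_i}$ in the limit.

We use Schoenberg's criterion~\cite{schoenberg}. A symmetric matrix $D$ with zero diagonal is a matrix of squared Euclidean distances if and only if the form $-z^TDz$ is positive semidefinite on $\one^\perp$. The rank of this form is the affine dimension of the points.

\subsection{Bit distribution}
\begin{theorem}\label{theo:rates}
If $(n_i)$ is perfect, then
\begin{equation}\label{eq:descartes}
\Bigl(\sum_ib_i\Bigr)^2\geq(K-1)\sum_ib_i^2 .
\end{equation}
The converse holds if $K\leq L+3$. It also holds if $K=L+4$ and~(\ref{eq:descartes}) is an equality.
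\end{theorem}

\begin{IEEEproof}
Equality in~(\ref{eq:pack}) asks for points with squared distances proportional to $1/(b_ib_j)$. With $z_i=b_iv_i$, Schoenberg's form becomes $|v|^2-(\one^Tv)^2$ on $b^\perp$. Its least eigenvalue is $1-K+(\one^Tb)^2/|b|^2$. So the points exist exactly when~(\ref{eq:descartes}) holds. Their affine dimension is at most $K-1$, and at most $K-2$ in the case of equality. Now apply Theorem~\ref{theo:region}.
\end{IEEEproof}

For $K=3$, (\ref{eq:descartes}) says that $2^{R_0},2^{R_1},2^{R_2}$ satisfy the triangle inequalities. In general, equality in~(\ref{eq:descartes}) is the Descartes--Soddy--Gosset relation~\cite{lmw} for $K$ mutually tangent spheres of curvatures $b_i$ resting on a hyperplane in $\mathbb{R}^{K-1}$.

Now let packets be lost independently with probabilities $p_i\in(0,1)$. Put $\bar p=\prod_ip_i$ and $w_i=\bar p(1-p_i)/p_i$. Let $w_\Sigma$ be the sum and $\bar w$ the geometric mean of the $w_i$. The expected distortion is
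\begin{equation*}
d_a\approx\bar p\,E\|X\|^2+(1-\bar p)d_c+\rho^2\sum_iw_i\Gamma_{ii}.
\end{equation*}
Fixing $\nu$ and the total rate $R^*=\sum_iR_i$ amounts to the normalization $\prod_in_i=1$.

\begin{proposition}\label{prop:bits}
Let $K\leq L+3$, and suppose that~(\ref{eq:descartes}) holds with $w_i$ in place of $b_i$. The minimum of $\sum_iw_i\Gamma_{ii}$, over all $(n_i)$ with $\prod_in_i=1$ and all achievable $\Gamma$, is $\binom K2G(S_L)\bar w^2/w_\Sigma$. It is attained only for $b_i=w_i/\bar w$.
\end{proposition}

\begin{IEEEproof}
By~(\ref{eq:pack}) and the arithmetic-geometric mean inequality,
\begin{align*}
w_\Sigma\sum_iw_i|x_i|^2&=\Bigl|\sum_iw_ix_i\Bigr|^2+\sum_{i<j}w_iw_j|x_i-x_j|^2\\
&\geq G(S_L)\sum_{i<j}\frac{w_iw_j}{b_ib_j}\geq\binom K2G(S_L)\bar w^2 .
\end{align*}
Since $K\geq3$, the last step is tight only if $w_i/b_i$ is constant. In that case the points in the proof of Theorem~\ref{theo:rates}, translated so that $\sum_iw_ix_i=0$, give equality throughout.
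\end{IEEEproof}

In contrast to~\cite{source}, the optimal bit distribution is therefore unique under these assumptions:
\begin{equation*}
R_i=\frac{R^*}{K}+\frac12\log_2\frac{w_i}{\bar w}.
\end{equation*}
For small $p_i$ the best $\nu$ gives large indices, and minimizing over $\nu$ leads to
\begin{equation*}
\begin{split}
d_a\approx{}&\bar p\,E\|X\|^2+\bar w\,2^{2(h(X)-R^*/K)}\\
&\times\sqrt{2K(K-1)(1-\bar p)G(\Lambda_c)G(S_L)/w_\Sigma}.
\end{split}
\end{equation*}

\subsection{Number of descriptions}
\begin{theorem}\label{theo:number}
Let $K^*(L)$ be the largest $K$ for which equal indices are perfect. Then
\begin{equation*}
L+3\leq K^*(L)\leq L+5+4/L\quad\text{for all }L,
\end{equation*}
and $K^*(L)=L+4$ for $L=1$ and for all sufficiently large $L$. For sufficiently large $L$, no $(n_i)$ is perfect when $K\geq L+6$.
\end{theorem}

The bound $L+3$ is contained in Theorem~\ref{theo:rates}. The other claims are Propositions~\ref{prop:scalar}--\ref{prop:lower}. Their proofs use the fact that $(n_i)$ is perfect if and only if there are random points $U_i\in\mathbb{R}^L$ for which $M_{ij}=b_ib_j|U_i-U_j|^2$ satisfies
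\begin{equation}\label{eq:beta}
P(M_{ij}\leq t)=t^{L/2},\quad 0\leq t\leq1,\ i\neq j.
\end{equation}
Indeed, if $(n_i)$ is perfect, the equality case of~(\ref{eq:ball}) shows that a rescaled weak limit point satisfies~(\ref{eq:beta}). Conversely, subtract $U_0$ from all points, apply an independent uniform orthogonal map, rescale, and use Theorem~\ref{theo:label}. In particular, perfection is preserved when descriptions are deleted. For equal indices we take $b_i=1$.

\begin{proposition}\label{prop:scalar}
$K^*(1)=5$.
\end{proposition}

\begin{IEEEproof}
Both halves use classical ideas on difference sets. As in~\cite{rr}, (\ref{eq:beta}) gives
\begin{equation*}
0\leq E\Bigl|\sum_je^{\mathrm{i}tU_j}\Bigr|^2=K+K(K-1)\frac{\sin t}{t}.
\end{equation*}
Taking $t=3\pi/2$ yields $K\leq1+3\pi/2<6$.

Let $\chi$ take the values $0,1,-1,-1,1$ at $0,\dots,4$ modulo $5$. For $i\neq j$, the difference $\chi(a-i)-\chi(a-j)$ runs through $-2,\dots,2$ as $a$ runs through $\mathbb{Z}_5$. This is a perfect difference matrix, cf.~\cite{lfwz}. With independent uniform digits $a_r$, the five points $U_i=2\sum_{r\geq1}5^{-r}\chi(a_r-i)$ have differences uniform on $[-1,1]$.
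\end{IEEEproof}

\begin{proposition}\label{prop:upper}
For all $L$, $K^*(L)\leq L+5+4/L$. For sufficiently large $L$, $K^*(L)\leq L+4$, and no $(n_i)$ is perfect when $K\geq L+6$.
\end{proposition}

\begin{IEEEproof}
Assume~(\ref{eq:beta}). The form $v^TMv$ vanishes on the space of all $v\in\mathbb{R}^K$ with
\begin{equation*}
\sum_iv_i=0,\quad\sum_ib_iv_i=0,\quad\sum_ib_iv_iU_i=0 .
\end{equation*}
This space has dimension at least $K-L-2$, and at least $K-L-1$ for equal indices. Choose an $m$-dimensional subspace of it measurably, and let $Y$ be $K$ times the orthogonal projection onto that subspace. Then
\begin{equation}\label{eq:Y}
\begin{gathered}
Y\one=0,\qquad \sum_iY_{ii}=Km,\\
\sum_{i,j}Y_{ij}^2=K^2m,\qquad\sum_{i,j}M_{ij}Y_{ij}=0 .
\end{gathered}
\end{equation}

For the first claim take $m=K-L-1\geq1$ and a uniformly random pair $i\neq j$. From~(\ref{eq:Y}) and $\sum_iY_{ii}^2\geq Km^2$ we get $E[M_{ij}Y_{ij}]=0$ and
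\begin{equation*}
EY_{ij}=-\frac m{K-1},\qquad\Var Y_{ij}\leq\frac{mKL}{(K-1)^2}.
\end{equation*}
By~(\ref{eq:beta}), $\Var M_{ij}=4(EM_{ij})^2/(L(L+4))$. The Cauchy--Schwarz inequality for the covariance gives $m(L+4)\leq4K$, that is, $m\leq4+4/L$.

For the other claims it suffices to exclude $m=4$ with $K\in\{L+5,L+6\}$ for large $L$. Put $\xi_{ij}=\frac L2(1-M_{ij})\geq0$ for $i\neq j$, and $\xi_{ii}=0$. By~(\ref{eq:beta}), $E\xi_{ij}\to1$ and $E\xi_{ij}^2\to2$ for $i\neq j$. Let a bar denote the average over all $K^2$ pairs. By~(\ref{eq:Y}), $\overline Y=0$, $\overline{Y^2}=4$ and $\overline{\xi Y}=-2L/K$. Hence, as $L\to\infty$,
\begin{equation}\label{eq:zero}
\tfrac14E\,\overline{(Y-2)_+^2}\leq E\,\overline{(\xi-1+Y/2)^2}\to1-2+1=0 .
\end{equation}

On the other hand, $Y_{ij}=f_i^Tf_j$ for vectors $f_i\in\mathbb{R}^4$ of mean squared length $4$. Partition $\mathbb{R}^4$ into a fixed number $c_0$ of cones, within each of which $f^Tf'\geq\frac34|f||f'|$. The vectors with $|f_i|^2\geq3$ contribute at least $K$ to $\sum_i|f_i|^2$, so those in some one cone contribute at least $K/c_0$. For any two of the latter, equal or not, $Y_{ij}-2\geq|f_i||f_j|/12$. Thus $\overline{(Y-2)_+^2}\geq(12c_0)^{-2}$, which contradicts~(\ref{eq:zero}).
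\end{IEEEproof}

It remains to gain one description over the projected regular simplex of Theorem~\ref{theo:region}.

\begin{proposition}\label{prop:lower}
For sufficiently large $L$, $K^*(L)\geq L+4$.
\end{proposition}

\begin{IEEEproof}
Let $K=L+4$. For a symmetric matrix $\Xi=(\xi_{ij})$ with zero diagonal, let $B$ be the form $I+\frac2L\Xi$ restricted to $\one^\perp$. Call $\Xi$ \emph{realizable} if $B$ is positive semidefinite with nullity at least three. By Schoenberg's criterion, the numbers $1-2\xi_{ij}/L$, $i\neq j$, are then the squared distances of $K$ points in $\mathbb{R}^L$. We plant three approximate null vectors, make them exact, and then correct the law of the entries.

\emph{1) Reduction to bounded entries.} Let $T\geq3$ be a constant, to be fixed in step 2. Let $\gamma_L$ be the law of $\frac L2(1-M_{ij})$ under~(\ref{eq:beta}), conditioned on $[0,T]$. Its density converges uniformly to that of the standard exponential law conditioned on $[0,T]$. Let $Q_L$ and $Q$ be the quantile functions of these two laws, so that $Q_L\to Q$ uniformly.

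Let $\mathcal A$ be the set of laws of a uniformly chosen off-diagonal entry of a random realizable matrix with entries in $[0,T]$. Such matrices form a compact set, so $\mathcal A$ is convex and weakly closed. It suffices to show that $\gamma_L\in\mathcal A$. To see this, permute the points at random. Then multiply all squared distances by $(1-2T/L)^J$, where $J$ is independent with $P(J\geq j)=(1-2T/L)^{jL/2}$ for $j=0,1,\dots$. The result satisfies~(\ref{eq:beta}).

\emph{2) A kernel with a triple eigenvalue below $-1/2$.} Let $\omega\in\mathbb{R}^3$ have uniform direction and, independently, length $2$ or $3$ with equal probability. Then $E|\omega|^2=13/2$. Let $\omega'$ be an independent copy and $V=\omega^T\omega'$. The law of $V$ is symmetric. On $[0,9]$ its tail $\theta(y)=P(V>y)$ interpolates linearly between the values $\frac12,\frac{11}{72},\frac1{24},0$ at $y=0,4,6,9$. With $H$ the binary entropy in nats, integration by parts gives
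\begin{equation*}
E[-V\ln(1-\theta(V))]=-\int_0^9H(\theta(y))\,dy<-3.32 .
\end{equation*}
The numerical bound is the trapezoidal rule at the integers, which underestimates the integral by concavity.

Put $W(\omega,\omega')=Q(\theta(V))$. As $T\to\infty$, $W$ increases to $-\ln(1-\theta(V))$. We fix $T$ so that
\begin{equation*}
E[WV]<-13/4=-\tfrac12E|\omega|^2 .
\end{equation*}
We also have $\Var W<1$, because a standard exponential variable is the sum of a copy of $W$ and an independent geometric multiple of $T$.

By orthogonal invariance, the self-adjoint operator with kernel $W$ preserves the two-dimensional space of functions $g(|\omega|)\omega^{(1)}$, where $\omega^{(1)}$ is the first coordinate. The Rayleigh quotient of $\omega^{(1)}$ is $E[WV]/E|\omega|^2<-1/2$. So this space contains an eigenfunction with eigenvalue $-1/(2q)$ for some $q\in(0,1)$. Using all three coordinates, we obtain a bounded function $\phi(\omega)=g(|\omega|)\omega$ with $E\phi=0$, $E\phi\phi^T=I_3$ and
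\begin{equation*}
E[W\phi(\omega')\mid\omega]=-\phi(\omega)/(2q).
\end{equation*}
Define $W_0=q(W-EW)+\frac12\phi(\omega)^T\phi(\omega')$. Then
\begin{equation}\label{eq:W0}
\begin{gathered}
E[W_0\phi(\omega')\mid\omega]=0,\\
EW_0^2=q^2\Var W-\tfrac34<\tfrac14 .
\end{gathered}
\end{equation}
Let $c=\frac12-(EW_0^2)^{1/2}>0$.

\emph{3) A random matrix.} Fix a small $\epsilon<1-q$ and any law $\mu$ on $[0,T]$. Draw independent copies $\omega_0,\dots,\omega_{K-1}$ of $\omega$. Give each pair $\{i,j\}$ independently one of three types:
\begin{itemize}
\item with probability $q$, set $\xi_{ij}=Q_L(\theta(\omega_i^T\omega_j))$, which has law $\gamma_L$;
\item with probability $1-q-\epsilon$, draw $\xi_{ij}$ independently from $\mu$;
\item with probability $\epsilon$, draw $\xi_{ij}$ independently and uniformly from $[1,2]$, and call the pair \emph{adjustable}.
\end{itemize}
Below, $o(1)$ denotes a term whose norm tends to zero in probability as $L\to\infty$, uniformly in $\mu$.

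A symmetric matrix with independent, bounded, centered entries has norm $o(K)$ in probability, since the trace of its fourth power has mean $O(K^3)$. Apply this to $\Xi$ minus its conditional mean given the $\omega_i$. If $\Phi$ has rows $\phi(\omega_i)^T/\sqrt K$ and $A=(2W_0(\omega_i,\omega_j)/K)$, we get
\begin{equation*}
B=I-\Phi\Phi^T+A+o(1)\quad\text{as forms on }\one^\perp .
\end{equation*}
By~(\ref{eq:W0}) and the law of large numbers, $A\Phi=o(1)$ and the Frobenius norm of $A$ tends to $1-2c$. Also $\Phi^T\Phi=I_3+o(1)$ and $\one^T\Phi/\sqrt K=o(1)$. Projecting the columns of $\Phi$ on $\one^\perp$ and orthonormalizing them gives a matrix $F=\Phi+o(1)$. Split $\one^\perp$ into the range of $F$ and its orthogonal complement. The blocks of $B$ satisfy
\begin{equation*}
B_{11}=o(1),\quad B_{12}=o(1),\quad B_{22}\succeq(2c-o(1))I .
\end{equation*}

\emph{4) Exact null vectors.} For a symmetric $3\times3$ matrix $\tau$, add $\phi(\omega_i)^T\tau\phi(\omega_j)$ to each adjustable entry. We restrict $\tau$ to a ball $\|\tau\|\leq r\leq1$ so small that all entries stay in $[0,T]$. By the fourth-moment bound again, the indicator matrix of the adjustable pairs is $\epsilon\one\one^T+o(K)$. Hence $B$ becomes
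\begin{equation*}
B(\tau)=B+2\epsilon F\tau F^T+\mathcal E(\tau),
\end{equation*}
where $\mathcal E$ is a linear map of norm $o(1)$.

Let $\mathcal G$ be the event that $F$ is defined, that $B_{11}$, $B_{12}$ and $\mathcal E$ have norms at most $\delta$, and that $B_{22}\succeq(2c-\delta)I$. Here $\delta$ is a constant, small in terms of $c$, $\epsilon$ and $r$. On $\mathcal G$ we have $B_{22}(\tau)\succeq cI$. The Schur complement
\begin{equation*}
\Psi(\tau)=B_{11}(\tau)-B_{12}(\tau)B_{22}(\tau)^{-1}B_{21}(\tau)
\end{equation*}
differs from $2\epsilon\tau$ by a function whose norm and Lipschitz constant are $O(\delta)$. So $\tau\mapsto\tau-\Psi(\tau)/(2\epsilon)$ maps the ball into itself with Lipschitz constant at most $1/2$. At its fixed point $\tau^*$ we have $\Psi(\tau^*)=0$, and the adjusted matrix is realizable. Conditioning on $\mathcal G$, we obtain a law $\sigma(\mu)\in\mathcal A$.

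\emph{5) The law of an entry.} Fix a pair $\{i,j\}$. The estimates above still hold conditionally on $\omega_i$, $\omega_j$ and the type and initial value of this pair, uniformly in these data. The reason is that they affect only two rows and columns with bounded entries, of norm $O(\sqrt K)$. For large $L$, the conditional probability of $\mathcal G$ is thus at least $1-\epsilon$. On $\mathcal G$, the two non-adjustable types therefore contribute a measure between $1-\epsilon$ and $1$ times $q\gamma_L+(1-q-\epsilon)\mu$.

Suppose the pair is adjustable, and fix everything except its initial value. Let $s,s'$ be two values for which $\mathcal G$ holds. The corresponding functions $\Psi$ differ by $O(|s-s'|/L)$, so the fixed points differ by $O(|s-s'|/(\epsilon L))$. For large $L$, the adjusted values differ by at least $|s-s'|/2$. The adjustable type therefore contributes a density of at most $2\epsilon$.

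The density of $\gamma_L$ is bounded below on $[0,T]$. Hence, for every $\mu\leq2\gamma_L$,
\begin{equation*}
\sigma(\mu)=q\gamma_L+(1-q)\mu+e(\mu),\qquad|e(\mu)|\leq C_T\,\epsilon\,\gamma_L,
\end{equation*}
where the signed measure $e(\mu)$ has total mass zero and $C_T$ depends only on $T$.

\emph{6) Removing the error.} Choose $\epsilon$ with $C_T\epsilon\leq1-q$, then $\delta$, and then $L$ large. Put $\mu_0=\gamma_L$ and $\mu_{t+1}=\gamma_L-e(\mu_t)/(1-q)$. Each $\mu_t$ is a probability law bounded by $2\gamma_L$, and
\begin{equation*}
\sigma(\mu_t)=\gamma_L+(1-q)(\mu_t-\mu_{t+1}).
\end{equation*}
The averages of $\sigma(\mu_0),\dots,\sigma(\mu_t)$ lie in $\mathcal A$ and converge to $\gamma_L$, since the differences telescope. Thus $\gamma_L\in\mathcal A$.
\end{IEEEproof}

\subsection{Many descriptions}
Beyond $K^*(L)$ the sphere bound is missed, but only by a bounded factor. For $n_i=1$, let $\psi(K,L)G(S_L)$ be the infimum of the mean of $|x_i-x_j|^2$, $i\neq j$, over all achievable $\Gamma$.

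\begin{proposition}
Let $\psi_L=\bigl(\frac{2L+4}{L+4}\bigr)^{1+2/L}$. Then $\psi(K,L)\leq\psi_L$ for all $K$, and $\psi(K,L)\to\psi_L$ as $K\to\infty$.
\end{proposition}

\begin{IEEEproof}
Minimizing $f^2+(|x|^2-a^2)f$ pointwise shows that the kernel $f\propto(a^2-|x|^2)_+$ of Epanechnikov~\cite{epa} has the least second moment among densities with given $\int f^2$. Evaluating it gives
\begin{equation}\label{eq:epa}
2\int\|x\|^2f\geq\psi_LG(S_L)\Bigl(\int f^2\Bigr)^{-2/L}
\end{equation}
for all densities $f$. Independent $U_i$ drawn from the extremal density with $\int f^2=1$ are feasible, by the Cauchy--Schwarz inequality. This proves the upper bound.

Conversely, let $U$ be feasible with centroid $\bar U$, and let $g$ be a bounded symmetric density with small support. The random density $f(x)=\frac1K\sum_ig(x-U_i+\bar U)$ satisfies $E\int f^2\leq1+\frac1K\int g^2$. Moreover, $2E\int\|x\|^2f$ is at most the mean of $E\|U_i-U_j\|^2$, $i\neq j$, plus $2\int\|x\|^2g$. Apply~(\ref{eq:epa}) and Jensen's inequality, let $K\to\infty$, and then shrink the support of $g$.
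\end{IEEEproof}

\section{Results}
Theorem~\ref{theo:label} is an existence statement, but some optimal labelings are explicit. Let all $\Lambda_i$ equal one sublattice $\Lambda_s$ of index $N$, similar to $A_2$, $D_4$ or $E_8$. Identify $\Lambda_s$ with the Eisenstein, Hurwitz or Cayley integers~\cite{cs}. These contain $K=3$, $4$ and $9$ elements $e_i$, respectively, whose differences are all units. Let $\bar e$ be their mean. Match the $N$ cosets of $\Lambda_s$ in $\Lambda_c$ with $N$ shortest vectors $u\in\Lambda_s$, and put
\begin{equation*}
\alpha_i(\lambda_c)=a+e_iu .
\end{equation*}
Here $a\in\Lambda_s$ is nearest to $\lambda_c-\bar eu$, with ties broken in a shift-invariant way. Multiplication by a unit is an isometry, so any two components give $u$, then $a$, and then $\lambda_c$. All pairwise distances equal $|u|$, so~(\ref{eq:pack}) is met with equality in the limit. For $\Lambda_c=\mathbb{Z}$ and $N=5^m$, the offsets $N\sum_{r=0}^{m-1}5^r\chi(a_r-i)$ can replace $e_iu$ and give five descriptions.

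We finally compare performance at equal rates $R$ with $K\leq K^*(L)$. Let $d_s$ be the mean distortion of a single description. Any two descriptions give $d_c$, and the best $2$-invertible labelings have
\begin{equation*}
d_cd_s\approx\frac{K-1}{2K}\,G(\Lambda_c)G(S_L)\,2^{4(h(X)-R)} .
\end{equation*}
Repeating a coarse lattice point and protecting its refinement by a $(K,2)$ erasure code gives the same recovery property, with the constant $G(\Lambda_c)^2$. The labeling lowers $d_s$ by a factor of at least $2K/(K-1)$. This is $4.8$~dB for three descriptions and $4.0$~dB for five, already with scalar quantizers. In both schemes, descriptions beyond the second bring no further refinement.

For a unit-variance Gaussian source, $K=3$, and good lattices with $L\to\infty$, we obtain $d_cd_s2^{4R}\to1/3$. Ozarow's two-description bound~\cite{ozarow} is $1/4$. For comparison, consider the layered binning scheme of~\cite{ppr} with additive Gaussian first-layer noises of common correlation $r$. Its first layer has rate $-\frac12\log_2d_s-\frac16\log_2((1-r)^2(1+2r))$ and leaves a pair of descriptions with error variance $d_s(1+r)/2$. The second layer costs at least $\frac14\log_2(d_s(1+r)/(2d_c))$ per description. The product for that scheme is therefore at least
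\begin{equation*}
\min_{-1/2<r<1}\frac{1+r}{2\,((1-r)^2(1+2r))^{2/3}}>0.44,
\end{equation*}
which is $1.2$~dB above ours. Our optimality statements concern $k$-invertible lattice labelings with the stated decoders, and we do not claim optimality among all multiple-description codes. Whether $K^*(L)=L+4$ in every dimension remains open.

\end{document}
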